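# Minimum covers in product feature allocation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cover of a feature allocation is a set of individuals that together display every observed feature. For incidence data it is a set of plots containing every recorded species, and finding a smallest one is the basic problem of reserve selection. We determine the size of a minimum cover in Gibbs-type feature models with infinitely many features. With $n$ plots, it is asymptotic to the area under the lower of two curves: the slope of the accumulation curve, and $s\mapsto\log\{n/(n-s)\}$. The approximation is uniform in the sample size, the number of features, the parameter $\theta$ and the mixing distribution. This uniformity holds for every $\alpha\in[0,1)$ and fails for every $\alpha<0$. For a fixed model with $\alpha\in(0,1)$, we obtain a two-term expansion in terms of the $\alpha$-diversity. For $\alpha=0$, a minimum cover has one plot for every two species, and the usual greedy rule exceeds it by the factor $\pi^2/3-2$.

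## 1 Introduction

The Indian buffet process (IBP) and the beta Bernoulli (BB) model are the standard priors for binary matrices with an unknown number of columns (Teh and Görür, 2009; Griffiths and Ghahramani, 2011). Battiston et al. (2018) proved that their mixtures exhaust the feature allocations whose law has a product form. Ghilotti, Camerlenghi and Rigon (2024) named these mixtures *Gibbs-type feature models*, derived their accumulation curves and $\alpha$-diversity, and applied them to records of species in forest plots. Later work treats informative labels (Beraha et al., 2025), the most prevalent unseen feature (Colombi et al., 2026) and beta diversity (Stolf et al., 2026).

The accumulation curve says how many species are found in a given number of plots taken at random. We ask how many plots are needed to hold all the species when the plots are chosen as well as possible. This is the minimum set problem of conservation planning (Kirkpatrick, 1983; Margules et al., 1988; Underhill, 1994). It is an instance of set cover, which is hard even to approximate in the worst case (Feige, 1998). To our knowledge, it has not been studied for feature allocation models.

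Random covering problems have been analyzed mainly in two settings. In the first, the entries of the matrix are independent with a common success probability (Vercellis, 1984; Arpino et al., 2023). The second is that of sparse random graphs and hypergraphs, studied by leaf removal (Karp and Sipser, 1981) and by methods of statistical physics (Weigt and Hartmann, 2000; Mézard and Tarzia, 2007; Takabe and Hukushima, 2014). Coutinho et al. (2016) give mean-field equations for leaf removal in hypergraphs with general degrees. The closest precursor of our threshold is due to Liu et al. (2012), who found from such equations that leaf removal leaves no core in graphs with power-law degrees. These analyses fix a degree distribution as the graph grows. In a Gibbs-type matrix, by contrast, the column sums can range over all scales from $1$ to $n$, and the numbers of rows and columns need not be comparable.

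We obtain (i) an explicit lower bound for the expected size of a minimum cover, valid for every $n$; (ii) a uniform law of large numbers, showing that the bound is asymptotically attained throughout the parameter space if and only if $\alpha\ge0$; (iii) the behavior under a fixed model, in terms of the $\alpha$-diversity; and (iv) the exact asymptotic loss of the greedy rule.

Section 2 fixes the notation. Section 3 contains results (i) and (ii), and Section 4 contains (iii) and (iv). Section 5 evaluates the formula for two fitted models, and Section 6 lists open points. All proofs are in the supplementary material.

## 2 Feature allocations and their covers

### 2.1 Preliminary concepts

We call individuals *plots* and features *species*. A feature allocation of $[n]=\{1,\dots,n\}$ is a list of non-empty sets $B_1,\dots,B_{K_n}\subseteq[n]$, where $B_j$ holds the plots in which species $j$ occurs. A *cover* is a subset of $[n]$ that meets every $B_j$. We write $R_n$ for the smallest size of a cover, so that $R_n\le\min(K_n,n)$. The *saving* $D_n=K_n-R_n$ compares a minimum cover with the use of one plot per species.

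### 2.2 Gibbs-type feature models

Let $\alpha<1$, $\theta>-\alpha$ and $(x)_m=\Gamma(x+m)/\Gamma(x)$. A Gibbs-type feature model is a consistent sequence of laws under which the randomly ordered list $(B_1,\dots,B_k)$ has probability
$$
V_{n,k}\prod_{j=1}^k(1-\alpha)_{|B_j|-1}(\theta+\alpha)_{n-|B_j|}. \tag{1}
$$
Hence, given $K_n=k$, the sets $B_j$ are independent with a common law that does not involve the weights $V$.

In the *Poisson model* with mass $\gamma>0$, the species have frequencies $q_j$ forming a Poisson process on $(0,1)$ with intensity
$$
\rho(dq)=\gamma\,\frac{\Gamma(1+\theta)}{\Gamma(1-\alpha)\Gamma(\theta+\alpha)}\,q^{-\alpha-1}(1-q)^{\theta+\alpha-1}\,dq .
$$
Given the frequencies, species $j$ occurs in each plot with probability $q_j$, independently over species and plots. This is the IBP when $\alpha\ge0$ and the Poisson mixture of BBs when $\alpha<0$. The mean number of species first seen in plot $i+1$ is
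$$
\lambda_i=\int q(1-q)^i\rho(dq)=\gamma\,\frac{(\theta+\alpha)_i}{(\theta+1)_i},
$$
which decreases in $i$. The accumulation curve is $\Phi(m)=\sum_{i<m}\lambda_i=\gamma g_m$, where $g_m$ depends only on $m$, $\alpha$ and $\theta$.

By Battiston et al. (2018, Theorem 1.1), a Gibbs-type model with $\alpha\ge0$ is a Poisson model with random $\gamma$. One with $\alpha<0$ has a random finite number $N$ of species, with independent $\mathrm{Beta}(-\alpha,\theta+\alpha)$ frequencies. The $\alpha$-diversity of Ghilotti et al. (2024) is
$$
S_0=\gamma\theta,\qquad S_\alpha=\frac{\gamma\,\Gamma(\theta+1)}{\alpha\,\Gamma(\theta+\alpha)}\quad(0<\alpha<1).
$$
Since $K_n$ given $\gamma$ is Poisson with mean $\Phi(n)$, we have $K_n/\log n\to S_0$ and $K_n/n^\alpha\to S_\alpha$ in probability in the respective cases.

## 3 The size of a minimum cover

### 3.1 A bound for every sample size

Put $\lambda(s)=\lambda_{\lfloor s\rfloor}$ and $L(s)=\log\{n/(n-s)\}$, and define
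$$
r_n(\gamma)=\int_0^n\min\{\lambda(s),L(s)\}\,ds. \tag{2}
$$
The integrals of $\lambda$ and $L$ over $(0,n)$ are $\mathbb E(K_n)$ and $n$. Thus (2) is the trivial bound $\min\{\mathbb E(K_n),n\}$ with the minimum moved inside the integral. The two curves cross at
$$
u=\inf\{s:\lambda(s)\le L(s)\}\in(0,n),
$$
and
$$
r_n(\gamma)=u-(n-u)L(u)+\int_u^n\lambda(s)\,ds. \tag{3}
$$

**Theorem 1 (Lower bound).** *In the Poisson model, $\mathbb E(R_n)\ge r_n(\gamma)$ for all $n\ge1$, $\alpha<1$, $\theta>-\alpha$ and $\gamma>0$.*

In the language of statistical physics, this is a replica symmetric bound. Its proof is an application of the interpolation method (Franz and Leone, 2003; Bayati et al., 2013).

### 3.2 A uniform law of large numbers

Let $r_{n,k}=r_n(k/g_n)$. This is (2) with the accumulation curve scaled to pass through the point $(n,k)$. The following is our main result.

**Theorem 2 (Size of a minimum cover).**

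*(i) Let $\alpha\in[0,1)$ and $\varepsilon>0$. There is a number $r_0=r_0(\alpha,\varepsilon)$ such that, for every $\theta>-\alpha$, every Gibbs-type model with parameters $(\alpha,\theta)$, and all $n,k$ with $r_{n,k}\ge r_0$,*
$$
\mathbb P\left(\left|\frac{R_n}{r_{n,k}}-1\right|>\varepsilon\ \Big|\ K_n=k\right)\le\varepsilon .
$$

*(ii) Let $\alpha<0$ and $\theta>-\alpha$, and take a model in which $N$ is unbounded. There are integers $k_n$ such that $r_{n,k_n}\to\infty$ and, given $K_n=k_n$, the ratio $R_n/r_{n,k_n}$ tends to infinity in probability.*

Part (i) assumes no relation among $n$, $k$ and $\theta$. It requires only that the predicted cover be large. It therefore applies both to long surveys of a fixed community and to surveys with more species than plots.

The threshold has a simple description. Since
$$
(i+1)\lambda_{i+1}-i\lambda_i=\lambda_i\,\frac{\alpha i+\theta+\alpha}{\theta+1+i}, \tag{4}
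$$
the sequence $i\lambda_i$ is increasing precisely when $\alpha\ge0$. This sequence is essentially the slope of the accumulation curve against the logarithm of the number of plots.

### 3.3 Covers of the unseen species

Uniformity in $\theta$ is useful for prediction. Suppose that $n$ plots have been observed and that $m$ further plots reveal $y$ new species. By (1), the sets of the new species are conditionally independent, with probabilities proportional to $(1-\alpha)_{|B|-1}(\theta+n+\alpha)_{m-|B|}$. This is the law in Theorem 2 with $\theta+n$ in place of $\theta$, which proves the following.

**Corollary 1 (Unseen species).** *Let $\alpha\in[0,1)$, let $R_m^{(n)}$ be the minimum number of the further plots that hold all the new species, and let $r'_{m,y}$ be $r_{m,y}$ computed with parameter $\theta+n$. If $r'_{m,y}\ge r_0(\alpha,\varepsilon)$, then, given the first $n$ plots and the number $y$,*
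$$
|R_m^{(n)}/r'_{m,y}-1|\le\varepsilon
$$
*with probability at least $1-\varepsilon$.*

The posterior law of $y$ is given by Ghilotti et al. (2024, Theorem 3).

## 4 Asymptotic behavior under a fixed model

### 4.1 Cover size and $\alpha$-diversity

**Theorem 3 (Growth of the minimum cover).** *Fix a Gibbs-type feature model and let $n\to\infty$.*

*(i) If $\alpha<0$, then almost surely $R_n=\min(N,1)$ for all large $n$.*

*(ii) If $\alpha=0$, then $R_n/K_n\to1/2$ in probability.*

*(iii) If $0<\alpha<1$, then*
$$
\frac{K_n-R_n}{n^{\alpha/(2-\alpha)}}\longrightarrow\frac{2-\alpha}{2\alpha}\,(\alpha S_\alpha)^{2/(2-\alpha)}\quad\text{in probability.}
$$

In case (iii), almost every species needs a plot of its own. Moreover, $K_n-S_\alpha n^\alpha$ is of order $n^{\alpha/2}$, which is smaller than the saving. The theorem therefore gives the first two terms of $R_n$. For example, when $\alpha=1/2$,
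$$
R_n=S_{1/2}\,n^{1/2}-\tfrac32\,(S_{1/2}/2)^{4/3}\,n^{1/3}+o_P(n^{1/3}).
$$
Convergence in probability survives conditioning on a finite sample, so these limits also hold a posteriori, with $S_\alpha$ following its posterior law.

### 4.2 The greedy rule

A common way to build a cover, going back in ecology to Kirkpatrick (1983), is to select repeatedly a plot with the most uncovered species. We break ties in favor of the smallest index and write $G_n$ for the number of plots selected. See Balkanski et al. (2026) for the average-case behavior of this rule in the related maximum coverage problem.

**Theorem 4 (Loss of the greedy rule).** *Fix a Gibbs-type feature model, with $N\ge1$ if $\alpha<0$. Then, in probability,*
$$
\frac{G_n}{R_n}\longrightarrow
\begin{cases}
\pi^2/3-2=1.2898\ldots, & \alpha=0,\\
1, & \alpha\ne0 .
\end{cases}
$$

The constants at $\alpha=0$ come from bin packing. Give a species of frequency $q$ the size $\log(1/q)/\log n$. The sizes of the observed species are asymptotically uniform on $(0,1)$, and a few species share some plot roughly when their sizes sum to at most one. An optimal packing pairs large items with small ones (Frederickson, 1980). The proof shows that the greedy rule instead groups species of nearly equal size. It thus behaves like the next-fit decreasing heuristic, whose constant $\pi^2/6-1$ was found by Csirik et al. (1986).

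## 5 Two ecological examples

For the vascular plants of a Danish forest, Ghilotti et al. (2024) report $n=102$, $k=215$, $\hat\alpha=0.17$ and $\hat\theta=1.7$. The curves in (2) cross at $u\approx64$, and $r_{n,k}\approx57$. The fitted model thus suggests that more than half of the plots are needed to represent every recorded species.

For the trees of Barro Colorado Island they report $n=50$, $k=225$, $\hat\alpha=-0.29$ and $\hat\theta=0.95$, which give $r_{n,k}\approx23$. Here only Theorem 1 applies, so this value is a lower bound for the mean under the fitted Poisson model. Both figures are implications of the fitted models. We have not compared them with the minimum covers of the observed matrices.

## 6 Discussion

For mixtures of IBPs, the accumulation curve determines the size of a minimum cover to first order. The observed $R_n$ depends on which species occur together, whereas the likelihood (1) depends only on the column sums. Comparing $R_n$ with $r_{n,k}$ therefore checks an aspect of the model that rarefaction curves and frequency counts do not.

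Two questions remain open. Our proof gives no explicit value of $r_0$, and a rate of convergence would be needed to turn this comparison into a test. For $\alpha<0$, Theorem 2 shows that (2) cannot hold uniformly, but we do not know what replaces it.

---

# Supplementary material

## Organization of the supplementary material

Section S1 studies the addition of one species and proves Theorem 1. Section S2 counts the plots that belong to some minimum cover, after the common species are removed. Section S3 proves Theorem 2, and Section S4 proves Theorems 3 and 4. We often drop the subscript $n$.

## S1 Adding one species

### S1.1 Derivatives and variances

Call a plot *usable* if it belongs to at least one minimum cover. Let $\mathcal U$ be the set of usable plots and $U=|\mathcal U|$. If a species with non-empty set $B$ is added, a cover of the old minimum size still exists exactly when $B$ meets $\mathcal U$. Otherwise one more plot suffices. The increments of $R$ and $D$ are therefore
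$$
\Delta_BR=\mathbf 1\{B\cap\mathcal U=\emptyset\},\qquad \Delta_BD=\mathbf 1\{B\cap\mathcal U\ne\emptyset\}. \tag{S1}
$$

In the Poisson model, the numbers of species with the various non-empty sets $B\subseteq[n]$ are independent Poisson variables. Their means $\mu(B)$ satisfy $\sum_{B\cap C\neq\emptyset}\mu(B)=\Phi(|C|)$ for every $C\subseteq[n]$.

We use two standard facts about a function $Q$, with bounded increments, of finitely many independent Poisson variables whose means $\mu_t(B)$ are affine in $t$ (Last and Penrose, 2017, Chapters 18 and 19):
$$
\frac{d}{dt}\mathbb E(Q)=\sum_B\frac{d\mu_t(B)}{dt}\,\mathbb E(\Delta_BQ),\qquad
\mathrm{Var}(Q)\le\sum_B\mu_t(B)\,\mathbb E\{(\Delta_BQ)^2\}. \tag{S2}
$$

**Lemma S1.** *Let $Q$ be $R$ or $D$, and let $Q(t)$ be its value in the Poisson model with mass $t\gamma$. Every interval of length $\delta$ in $(0,2]$ contains a point $t$ with $\mathrm{Var}\,Q(t)\le2\,\mathbb E Q(2)/\delta$.*

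*Proof.* The increments are $0$ or $1$, so (S2) gives $\mathrm{Var}\,Q(t)\le t\,\frac d{dt}\mathbb EQ(t)$. The function $\mathbb EQ(t)$ is non-negative and non-decreasing, and the mean value theorem gives the claim. ∎

### S1.2 Proof of Theorem 1

Let $a=L(u)$. Since $\lambda$ is non-increasing and $L$ is continuous,
$$
\lambda(s)\ge a\ \text{ for } s<u,\qquad \lambda(s)\le a\ \text{ for } s>u. \tag{S3}
$$
For $t\in[0,1]$, take independent Poisson counts with means $\mu_t(B)=t\mu(B)+(1-t)a\mathbf 1\{|B|=1\}$. By (S1), (S2) and (S3),
$$
\frac d{dt}\mathbb E(R)=\mathbb E\{\Phi(n)-\Phi(U)-a(n-U)\}=\mathbb E\int_U^n\{\lambda(s)-a\}\,ds\ \ge\int_u^n\{\lambda(s)-a\}\,ds .
$$
At $t=0$ every species occurs in a single plot, so $\mathbb E(R)=n(1-e^{-a})=u$. Integrating over $t\in[0,1]$ gives the right side of (3). ∎

## S2 The number of usable plots

### S2.1 An exact recursion

For a set $J$ of species and a set $P$ of plots, define
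$$
D(J,P)=\max_{C\subseteq P}\big[\#\{j\in J:B_j\cap C\ne\emptyset\}-|C|\big].
$$
Call a plot *usable in $(J,P)$* if it belongs to a maximizer. Any $C$ extends to a cover by adding one plot for each species it misses. It follows that, for the whole allocation, the maximum is $K-R$, every minimum cover is a maximizer, and every maximizer extends to a minimum cover. The new definitions thus agree with the old ones.

**Lemma S2.** *Let $j_1,\dots,j_d$ be the species of $J$ that occur in plot $i\in P$, and put $J_l=J\setminus\{j_1,\dots,j_l\}$. Then $i$ is usable in $(J,P)$ if and only if, for some $l\in\{1,\dots,d\}$, no plot of $B_{j_l}$ is usable in $(J_l,P\setminus\{i\})$.*

*Proof.* Write $P'=P\setminus\{i\}$. The best value with $i\in C$ is $d-1+D(J_d,P')$, and the best value with $i\notin C$ is $D(J_0,P')$. So $i$ is usable exactly when
$$
\sum_{l=1}^d\{D(J_{l-1},P')-D(J_l,P')\}\le d-1 .
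$$
The $l$th term is $1$ if $B_{j_l}$ contains a plot usable in $(J_l,P')$, and $0$ otherwise. ∎

Deleting neighbors one at a time is the device of Weitz (2006). The comparison of even and odd depths below follows Karp and Sipser (1981) and Gamarnik et al. (2006).

### S2.2 A law of large numbers

For $p\in(0,1)$ let $f(y)=(1-e^{-py})/p$, and for $p=0$ let $f(y)=y$. The inverse $f^{-1}$ is defined on $[0,1/p)$, with $1/0=\infty$.

**Lemma S3.** *Let $u/n\to p\in[0,1)$ and $u^2/n\to\infty$, and fix $X>0$. Let the frequencies form a Poisson process with intensity $\nu_n$ on $(0,X/u]$. Suppose that the image of $(n/u)\,q\,\nu_n(dq)$ under $q\mapsto uq$ converges weakly to a finite measure on $[0,X]$, whose Laplace transform $\ell$ is such that $v\ell(v)$ is strictly increasing. Then $U/u$ converges in probability to the unique solution $v_*$ of $v=f(\ell(v))$.*

*Proof.* **Step 1: the iteration.** The map $T=f\circ\ell$ is positive, continuous and non-increasing. Since $f(y)/y$ is non-increasing in $y$, the function
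$$
vT(v)=v\ell(v)\cdot f(\ell(v))/\ell(v)
$$
is strictly increasing. Put $v_0=0$ and $v_{h+1}=T(v_h)$. The even terms increase to a limit $v_-$ and the odd terms decrease to a limit $v_+$, with $T(v_\mp)=v_\pm$. Then $v_-T(v_-)=v_+T(v_+)$, so $v_-=v_+=v_*$.

**Step 2: a labeled tree.** Fix $x>0$ and an integer $h$. Build a tree whose root is a species of frequency $x/u$. A species of frequency $q$ has a $\mathrm{Binomial}(n,q)$ number of plots as children. The children of a plot are species whose frequencies form a Poisson process with intensity $q\nu_n(dq)$. Stop after $h+1$ generations of plots.

Give the label $0$ to the plots of the last generation. Give any other plot the label $1$ if one of its child species has no child labeled $1$, and the label $0$ otherwise. A plot lying $l$ generations of plots above the last one has label $1$ with probability $\pi_l$, where
$$
\pi_0=0,\qquad \pi_{l+1}=1-\exp\Big\{-\int(1-q\pi_l)^n\,q\,\nu_n(dq)\Big\}.
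$$
By induction, $n\pi_l/u\to v_l$. The probability that no child of the root has label $1$ is therefore $(1-x\pi_h/u)^n\to e^{-xv_h}$.

**Step 3: coupling with the allocation.** Let $B_0$ contain each plot independently with probability $x/u$, independently of the allocation. Explore the allocation breadth first, starting from the plots of $B_0$. To process a plot $i$ after a set $E$ of plots has been processed, reveal all species that occur in $i$ and not in $E$.

These species can be generated as follows. Draw frequencies from a Poisson process with intensity $q\nu_n(dq)$. For each one, draw a set $B'$ containing each element of $[n]$ independently with probability $q$. Keep the species, with set $B'\cup\{i\}$, if $B'\cap E=\emptyset$. As long as no $B'$ meets the plots discovered before it is drawn, this builds the tree of Step 2.

In that tree a plot has $O(u/n)$ children on average, and a species has $O(n/u)$. So the tree has $O(1)$ species and $O(n/u)$ plots on average. A set $B'$ meets $z$ given plots with probability at most $zX/u$. By Markov's inequality, for every $M$ the coupling fails with probability at most
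$$
O(1/M)+M\cdot\frac{Mn}{u}\cdot\frac Xu .
$$
Since $n/u^2\to0$, it succeeds with probability tending to one.

**Step 4: the labels bound usability.** Suppose the coupling succeeds. Let $i$ be a plot lying $l$ generations above the last. Let $(J,P)$ contain $i$ and all its descendants, but not its parent. We claim that the label of $i$ is at most the indicator that $i$ is usable in $(J,P)$ if $l$ is even, and at least that indicator if $l$ is odd.

This is trivial for $l=0$. For $l\ge1$, the species of $J$ in plot $i$ are exactly its children, and the other plots of such a species are exactly the children of that species. Each pair appearing in Lemma S2 satisfies the induction hypothesis for the plots concerned. The rule in Lemma S2 is the labeling rule, and it reverses inequalities. This proves the claim.

The root is not a species of the allocation, so the claim applies to the plots of $B_0$ and the whole allocation. Now $\mathbb P(B_0\cap\mathcal U=\emptyset)=\mathbb E(1-x/u)^U$. Its upper limit is thus at most $e^{-xv_h}$ for even $h$, and its lower limit is at least $e^{-xv_h}$ for odd $h$. By Step 1 it converges to $e^{-xv_*}$, for every $x>0$. As $u\to\infty$, the Laplace transform of $U/u$ has the same limit, and the lemma follows. ∎

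### S2.3 The truncated Poisson model

From now on $u$ is the crossing point of Section 3.1. For $\alpha\ge0$ and $i\ge1$ we have $1-1/i\le\lambda_{i+1}/\lambda_i\le1$. Together with (S3), this gives
$$
\lambda_{\lfloor u\rfloor}\sim L(u)\quad\text{whenever } u\to\infty. \tag{S4}
$$

**Lemma S4.** *Fix $\alpha\in[0,1)$. Consider a sequence of Poisson models with $u/n\to p\in[0,1)$, $u^2/n\to\infty$ and $\theta/u\to\kappa\in[0,\infty]$. Let $R^X$ and $D^X$ be computed from the species with $q\le X/u$ only.*

*(a) If $p>0$, then $\mathbb E(R^X)\le r_n(\gamma)+o(n)$ for every $X>0$.*

*(b) If $p=\kappa=0$ and $\alpha>0$, then $\liminf\,(n/u^2)\,\mathbb E(D)\ge1/\alpha-1/2$.*

*Proof.* Let $m=\lfloor u\rfloor$. By (S4), $(n/u)\lambda_m\to b=f^{-1}(1)$. The measure $q(1-q)^m\rho(dq)/\lambda_m$ is the $\mathrm{Beta}(1-\alpha,\theta+\alpha+m)$ law. Under $q\mapsto x=uq$ it converges to the gamma law with shape $1-\alpha$ and rate $1+\kappa$, read as the point mass at $0$ if $\kappa=\infty$. Also $(1-x/u)^{-m}\to e^x$ uniformly on $[0,X]$.

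Hence the restriction of $\rho$ to $(0,X/u]$ satisfies the convergence assumption of Lemma S3, with
$$
\ell_X(v)=\frac{b(1+\kappa)^{1-\alpha}}{\Gamma(1-\alpha)}\int_0^Xx^{-\alpha}e^{-(\kappa+v)x}dx
$$
if $\kappa<\infty$, and $\ell_X\equiv b$ if $\kappa=\infty$. In the first case $v\ell_X(v)$ is a positive multiple of
$$
\frac v{\kappa+v}\,(\kappa+v)^\alpha\int_0^{(\kappa+v)X}z^{-\alpha}e^{-z}dz,
$$
which is strictly increasing because $\alpha\ge0$. In the second case it is $bv$.

So Lemma S3 applies to the truncated model with mass $t\gamma$, for each $t\in(0,1]$. Its number of usable plots satisfies $U_t/u\to v(t)$, where $f^{-1}(v(t))=t\ell_X(v(t))$.

Let $\lambda^X_i=\int_0^{X/u}q(1-q)^i\rho(dq)$ and $\Phi_X(j)=\sum_{i<j}\lambda_i^X$. Then $(n/u)\lambda^X_{\lfloor vu\rfloor}\to\ell_X(v)$ boundedly. Therefore $(n/u^2)\Phi_X(j)\to\int_0^v\ell_X$ whenever $j/u\to v$.

By (S1) and (S2), $\mathbb E(D^X)=\int_0^1\mathbb E\,\Phi_X(U_t)\,dt$. Moreover $v<v(t)$ exactly when $t>f^{-1}(v)/\ell_X(v)$. Fatou's lemma and Fubini's theorem give
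$$
\liminf\frac n{u^2}\mathbb E(D^X)\ge\int_0^1\!\!\int_0^{v(t)}\ell_X(v)\,dv\,dt=\int_0^{1/p}\{\ell_X(v)-f^{-1}(v)\}_+\,dv. \tag{S5}
$$

For (a), subtract (S5) from $(n/u^2)\Phi_X(n)\to\int_0^{1/p}\ell_X$ to get
$$
\limsup\frac n{u^2}\mathbb E(R^X)\le\int_0^{1/p}\min\{\ell_X(v),f^{-1}(v)\}\,dv .
$$
Now substitute $s=vu$ in (2). Since $\lambda_i\ge\lambda_i^X$ and $(n/u)L(vu)\to f^{-1}(v)$, Fatou's lemma shows that the right side is at most $\liminf(n/u^2)\,r_n(\gamma)$.

For (b), note that $D\ge D^X$ by (S1), and that $\ell_X(v)\uparrow v^{\alpha-1}$ as $X\to\infty$. The right side of (S5) thus increases to $\int_0^1(v^{\alpha-1}-v)\,dv=1/\alpha-1/2$. ∎

## S3 Proof of Theorem 2

### S3.1 The matching upper bound

**Proposition S1.** *Fix $\alpha\in[0,1)$. Along any sequence of Poisson models, with varying $(n,\theta,\gamma)$, for which $r=r_n(\gamma)\to\infty$, we have $\mathbb E(R)\le(1+o(1))\,r$.*

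*Proof.* We have $n\to\infty$ because $r\le n$. By (S3), also $r\le nL(u)$, which forces $u\to\infty$. Passing to subsequences, we may assume that $u/n\to p\in[0,1]$ and $\theta/u\to\kappa\in[0,\infty]$.

**Case $p=1$.** Here $r\ge\int_0^uL\sim n$, while $R\le n$.

**Case $0<p<1$.** Fix $\delta\in(0,1/2)$ and $X>0$, and let $m=\lceil\delta u\rceil$. Cover the species with $q>X/u$ by the first $m$ plots, adding one plot for each observed species that they miss. By (4), the mean number missed is at most
$$
\int_{q>X/u}(1-q)^m\rho(dq)\le\frac uX\lambda_m\le\frac u{\delta X}\lambda_{\lfloor u\rfloor}.
$$
By (S4) and Lemma S4(a),
$$
\limsup\frac{\mathbb E(R)-r}u\le\delta+\frac1{\delta X}\log\frac1{1-p}.
$$
Let $X\to\infty$ and then $\delta\to0$. This suffices, since $r\ge u^2/(2n)\sim pu/2$.

**Case $p=0$, with $\alpha>0$ or $\kappa>0$.** Let $m=\lceil u\rceil$. Take plot $1$ and one plot for each observed species absent from it. This gives $\mathbb E(R)\le1+\sum_{1\le i<n}\lambda_i$. By (3) and (4),
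$$
r\ge\sum_{m\le i<n}\lambda_i\ge m\lambda_m\log(n/m).
$$
As $n/m\to\infty$, it is enough to show that $\sum_{1\le i<m}\lambda_i=O(m\lambda_m)$. If $\alpha>0$, this follows from
$$
\frac{\lambda_i}{\lambda_m}=\prod_{j=i}^{m-1}\Big(1+\frac{1-\alpha}{\theta+\alpha+j}\Big)\le e\,(m/i)^{1-\alpha}.
$$
If $\alpha=0$ and $\kappa>0$, it follows from $\lambda_i/\lambda_m\le1+m/\theta=O(1)$.

**Case $p=\alpha=\kappa=0$.** Put $S=\gamma\theta$ and $H=\log(n/u)\to\infty$. Since $\lambda_i=S/(\theta+i)$, formulas (S4) and (3) give
$$
S\sim u^2/n=ue^{-H},\qquad r\sim SH\to\infty .
$$
Define the *level* of a species as $y=\log(uq)$. The levels form a Poisson process with intensity $S(1-q)^{\theta-1}dy$.

Fix $\delta\in(0,1/2)$ and let $q_1=e^{(1-\delta)H}/u$. Then $Sq_1\sim e^{-\delta H}$, and $q_1\sim He^{-\delta H}/(SH)\to0$. So the intensity is at most $(1+o(1))S$ for $y\le(1-\delta)H$. It equals $(1+o(1))S$ for $y\le0$, because $\theta/u\to0$. Both estimates are uniform in $y$. We split the species into three groups.

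*Low species, $y\le\delta H$.* Assign one plot to each that is observed. Their mean number is at most
$$
(1+o(1))S\int_{-\infty}^{\delta H}\min(1,e^{y+H})\,dy=(1+\delta+o(1))SH .
$$

*High species, $y>(1-\delta)H$.* Take the first $\lceil S\rceil+1=o(SH)$ plots, and one plot for each observed high species that they miss. The mean number missed is at most
$$
S\int_{Sq_1}^\infty z^{-1}e^{-z}dz\le(\delta+o(1))SH.
$$

*Middle species, $\delta H<y\le(1-\delta)H$.* We pair almost all of these with distinct low species. With probability tending to one, the frequencies have two properties:

1. The middle frequencies sum to at most $1/2$.
2. For every $y\in[\delta H,(1-\delta)H]$, the number of levels in $[-y,0]$ exceeds the number in $(\delta H,y]$ by at least $\delta SH/2$.

The first holds because the sum has mean at most $(1+o(1))Sq_1\to0$. The second follows from the uniform law of large numbers for the Poisson process, since $SH\to\infty$.

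Fix such frequencies. Call a plot *private* to a middle species $j$ if it contains $j$ and no other middle species. By property 1, the number $P_j$ of these plots is binomial with $n$ trials and success probability at least $q_j/2$.

Condition on the sets of the middle species, and treat these species in order of increasing level. Pair $j$ with an unpaired species of level at most $0$ that occurs in one of its private plots, choosing the most frequent one, if there is any. Suppose $j$ has level $y$. By property 2, the unpaired species with levels in $[-y,0]$ have total frequency at least
$$
w=\tfrac12\,\delta SH\,e^{-y}/u .
$$
Note that $w\le SH/u\to0$. Private plots of different species are disjoint, so the earlier steps examined no occurrence of a low species in the private plots of $j$. Thus $j$ stays unpaired with conditional probability at most $e^{-wP_j}$. Averaging over $P_j$ gives the bound
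$$
\exp(-nq_jw/4)=\exp\{-\delta H\,nS/(8u^2)\}\to0,
$$
uniformly in $j$.

The number of middle species is Poisson with mean $O(SH)$. So the mean number left unpaired is $o(SH)$, where the exceptional frequencies are handled by the Cauchy–Schwarz inequality. Each unpaired species costs at most one plot. For each pair, let the plot assigned to the low species be one that contains both.

Altogether $\mathbb E(R)\le(1+2\delta+o(1))SH$. Letting $\delta\to0$ ends the proof. ∎

### S3.2 Proof of part (i)

It suffices to show that $R_n/r\to1$ in conditional probability along any sequence $(n,k,\theta)$ with $r=r_{n,k}\to\infty$. Note that $k\ge r\to\infty$.

Take an infinite sequence of independent sets with the common law described after (1). Given $K_n=k$, the variable $R_n$ is distributed as the minimum cover size of the first $k$ sets. Let $\gamma=k/g_n$, and let $M(t)$ be an independent Poisson process of rate $k$. The first $M(t)$ sets form the Poisson model with mass $t\gamma$, whose minimum cover size is $R(t)$. From (2),
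$$
\min(1,t)\,r\le r_n(t\gamma)\le\max(1,t)\,r. \tag{S6}
$$

Fix $\delta\in(0,1/2)$. By Lemma S1 and Proposition S1, there are $t_-\in[1-2\delta,1-\delta]$ and $t_+\in[1+\delta,1+2\delta]$ with $\mathrm{Var}\,R(t_\pm)=O(r)$. Theorem 1, Proposition S1 and (S6) then give
$$
R(t_-)\ge(1-2\delta-o_P(1))\,r,\qquad R(t_+)\le(1+2\delta+o_P(1))\,r .
$$
With probability tending to one, $M(t_-)\le k\le M(t_+)$, and then $R(t_-)\le R_n\le R(t_+)$. Since $\delta$ is arbitrary, the claim follows. ∎

### S3.3 Proof of part (ii)

Put $\beta=-\alpha>0$ and $k=k_n=\lceil n^{\beta/2}\log n\rceil$. Constants may depend on $\alpha$ and $\theta$. We have $g_n\asymp1$, so $\lambda_i\asymp k(i+1)^{-1-\beta}$ when $\gamma=k/g_n$.

Let $w=(nk)^{1/(2+\beta)}$, so that $w\to\infty$, $w=o(n)$ and $kw^{-\beta}=w^2/n$. Splitting (2) at $w$ gives $r_{n,k}=O(w^2/n)$. Restricting (2) to $[w/2,w]$ gives a lower bound of the same order. Hence
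$$
r_{n,k}\asymp w^2/n\sim(\log n)^{2/(2+\beta)}\to\infty .
$$
Now let $j=\lceil(\log n)^2\rceil$. Given $K_n=k$, a fixed set of $j$ plots is a cover with probability $(g_j/g_n)^k$, and $1-g_j/g_n\ge cj^{-\beta}$ for some $c>0$ and all large $n$. Therefore
$$
\mathbb P(R_n\le j\mid K_n=k)\le\exp(j\log n-ckj^{-\beta})\to0,
$$
while $j/r_{n,k}\to\infty$. ∎

## S4 Proofs of Section 4

### S4.1 Proof of Theorem 3

**Case $\alpha<0$.** Given $N$ and the frequencies, each plot contains all $N$ species with the same positive probability. Almost surely some plot does.

In the other two cases we condition on $\gamma$ and write $S=S_\alpha$.

**Case $\alpha=0$.** Here $u\sim(Sn)^{1/2}$, and (3) gives $r_n(\gamma)\sim\frac12S\log n$. Since $K_n/g_n\to\gamma$ in probability, Theorem 2(i) and (S6) give $R_n/r_n(\gamma)\to1$. Finally $K_n/\log n\to S$.

**Case $0<\alpha<1$.** Here $\lambda_i\sim\alpha Si^{\alpha-1}$, so $u\sim(\alpha Sn)^{1/(2-\alpha)}$. In particular $u/n\to0$, and
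$$
u^2/n\sim(\alpha S)^{2/(2-\alpha)}n^{\alpha/(2-\alpha)}\to\infty .
$$
By Theorem 1,
$$
\mathbb E(D)\le\int_0^u(\lambda-L)\sim Su^\alpha-\frac{u^2}{2n}\sim\Big(\frac1\alpha-\frac12\Big)\frac{u^2}n .
$$
Lemma S4(b) gives the matching lower bound. Applying this with mass $t\gamma$, we get
$$
\mathbb ED(t)/n^{\alpha/(2-\alpha)}\to c\,t^{2/(2-\alpha)}\quad\text{for every } t>0,
$$
where $c$ is the limit in the statement.

By Lemma S1 there are $t_-\in[1-\delta,1]$ and $t_+\in[1,1+\delta]$ at which the variance of $D$ is $O(n^{\alpha/(2-\alpha)})$. By (S1), the models can be coupled so that $D(t_-)\le D(1)\le D(t_+)$. Chebyshev's inequality, followed by $\delta\to0$, gives the result. ∎

### S4.2 Proof of Theorem 4

**Case $\alpha\ne0$.** If $\alpha<0$, some plot eventually contains every species, and then $G_n=R_n=1$. If $\alpha>0$, use $R_n\le G_n\le K_n$ and Theorem 3(iii).

**Case $\alpha=0$.** Condition on $\gamma$. By Theorem 3(ii), we must show that $G_n/K_n\to\pi^2/6-1$. Give species $j$ the size $x_j=\log(1/q_j)/\log n$. For $0\le a<b$, the number of sizes in $[a,b]$ is Poisson with mean asymptotic to $S_0(b-a)\log n$.

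Fix an integer $h\ge4$ and let $\eta=(\log n)^{-1/2}$. For a set $A$ of species, write $x(A)=\sum_{j\in A}x_j$. Let $\tau_A$ be the first plot, in the infinite sequence, that contains all of $A$. With probability tending to one:

1. Every observed species has size at most $1+\eta$.
2. Every non-empty set $A$ of at most $h+1$ species, each of size at most $1+\eta$, satisfies
$$
\left|\frac{\log\tau_A}{\log n}-x(A)\right|\le\eta. \tag{S7}
$$

Indeed, the mean number of exceptions to the first property is $O(n^{-\eta})$. Given the frequencies, $\tau_A$ is geometric with success probability $n^{-x(A)}$, so (S7) fails with probability at most $2n^{-\eta}$. There are $O_P((\log n)^{h+1})$ sets $A$, and $n^{-\eta}=e^{-\sqrt{\log n}}$.

We work on this event. All species of size at most $1-\eta$ are then observed. So the empirical distribution of the observed sizes converges in probability to the uniform law on $(0,1)$.

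Let $A_1,\dots,A_{G_n}$ be the sets of species newly covered at the successive steps. Their cardinalities are non-increasing. If $d(j)$ is the cardinality of the set containing $j$, then $G_n=\sum_j1/d(j)$. Define $\varphi(x)=1/\lfloor1/x\rfloor$ for $x\le1$ and $\varphi(x)=1$ for $x>1$, so that $\varphi(x)\le\min(1,2x)$. We compare $1/d(j)$ with $\varphi(x_j)$.

*Steps with $|A_s|\le h$.* Let $z$ be a species covered after step $s$. By the greedy choice, no plot in $[n]$ contains $A_s\cup\{z\}$. Hence (S7) gives
$$
x(A_s)\le1+\eta,\qquad x(A_s)+x_z\ge1-\eta. \tag{S8}
$$
For $j\in A_s$, let $A'=(A_s\setminus\{j\})\cup\{z\}$. A plot in $[n]$ containing $A'$ ties with the plot selected at step $s$, so it does not precede it. Thus $\tau_{A'}\ge\tau_{A_s}$, and (S7) gives $x_z\ge x_j-2\eta$.

Let $a_s$ be the smallest size in $A_s$. For $s<G_n$, put $\Delta_s=a_{s+1}-a_s+2\eta$. The last inequality shows that $\Delta_s\ge0$ and that all sizes in $A_s$ lie in $[a_s,a_s+\Delta_s]$. The steps under consideration are consecutive, so their values $\Delta_s$ sum to at most $2+2\eta K_n$. Therefore only $o_P(\log n)$ of them have $\Delta_s>\sqrt\eta$.

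At each remaining step $s<G_n$, apply (S8) with $x_z=a_{s+1}$. This gives
$$
\frac1{d(j)+1}-2\sqrt\eta\le x_j\le\frac1{d(j)}+2\sqrt\eta\qquad(j\in A_s).
$$
Only $o_P(\log n)$ sizes lie within $2\sqrt\eta$ of one of the points $1,\frac12,\dots,\frac1{h+1}$. So $1/d(j)=\varphi(x_j)$ for all but $o_P(\log n)$ of the species covered at steps with $|A_s|\le h$.

*Steps with $|A_s|>h$.* There are at most $K_n/h$ of these. By (S7), each covers at most $2\sqrt h$ species of size above $1/\sqrt h$. Otherwise $\lfloor2\sqrt h\rfloor+1\le h+1$ of them would share a plot of $[n]$ and have total size above $2$. The sum of $\varphi(x_j)$ over all species covered at these steps is therefore at most
$$
2\sqrt h\cdot\frac{K_n}h+\frac2{\sqrt h}\,K_n=\frac{4K_n}{\sqrt h}.
$$

Combining the two kinds of steps,
$$
\Big|G_n-\sum_j\varphi(x_j)\Big|\le\frac{5K_n}{\sqrt h}+o_P(\log n).
$$
The function $\varphi$ is bounded and almost everywhere continuous, and $h$ is arbitrary. Hence, in probability,
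$$
\frac{G_n}{K_n}\longrightarrow\int_0^1\varphi(x)\,dx=\sum_{d\ge1}\frac1d\Big(\frac1d-\frac1{d+1}\Big)=\frac{\pi^2}6-1 .\qquad∎
$$
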